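# Attain the Optimal Depth Rate of Oblique Decision Tree via Feature Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning efficiency of an Oblique Decision Tree (ODT) can be measured by how fast its risk decreases with the depth $K$. For sums of ridge functions on $[0,1]^d$, oblique CART has the rate $1/K$, and the rate $1/K^2$ has been claimed for trees with feature concatenation. We propose an ODT with Feature Exchange (`FE-ODT`), which carries a basis of projections along each decision path and updates it one element at a time. We prove the rate $\min\{1/K,\,2^{-cK/d}\}$ for every input distribution, where $c>0$ is an absolute constant. Lower bounds show that both regimes are optimal, up to constant factors and the value of $c$. In particular, no oblique tree with affine leaves has a dimension-free rate $1/K^2$. Our main tool is a tree of depth $O(d\log m)$ that locates most points of any data set among $m$ arbitrary hyperplanes.

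## 1 Introduction

Oblique decision trees split on linear combinations of features (Breiman et al., 1984), which makes them natural estimators for sums of ridge functions, such as shallow neural networks. For this class, Cattaneo et al. (2024) prove an oracle inequality for oblique CART with approximation term $\|g\|_{\mathcal L_1}^2/K$. Lyu et al. (2025) propose `FC-ODT`, which passes the projection of each node to its descendants. Their main theorem states a risk bound of order
$$
\|g-f\|^2+C_1\frac{\|g\|_{\mathcal L_1}^2}{K^2}+C_2\frac{2^Kd\log^2n}{n},\tag{1}
$$
with constants depending only on bounds for the response.

Both bounds have the same limitation. The last term forces $K\le\log_2 n$, so the risk bound decreases only logarithmically in $n$. Progress requires a path of length $K$ to reveal the signs of far more than $K$ projections. Reusing earlier projections can achieve this, provided that the tree keeps a basis in which the others can be evaluated without severe cancellation.

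In this work, we construct such a tree. Our contributions are the following.

- We replace $K^{-2}$ in (1) by $\min\{1/K,2^{-cK/d}\}$, with the same estimation term and no additional assumption on the data. The risk then decreases polynomially in $n$.
- We prove lower bounds for both regimes. They also show that (1) is false as stated, because $C_1$ must grow with $d$.
- We locate all but an $m^{-2}$ fraction of any data set among $m$ hyperplanes in depth $O(d\log m)$. The best earlier bound that we know is $O(d\log^2d\,\log m)$.

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 describes `FE-ODT`, Section 5 states its guarantees, and Section 6 proves them. Section 7 concludes.

## 2 Related Work

### 2.1 Oblique Decision Tree

Besides the rate $1/K$, Cattaneo et al. (2024) obtain a rate $4^{-K/q}$ under additional assumptions on the fitted tree. We need no such assumptions. Zhan et al. (2022) prove consistency for continuous regression functions and study ensembles. Li et al. (2026) bound the approximation error of trees with affine leaves for $C^2$ targets. Xu et al. (2026) give oracle inequalities for axis-parallel least-squares trees. The idea of transmitting projections along a path is taken from Lyu et al. (2025).

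### 2.2 Point Location

Hopkins et al. (2020) construct a randomized tree of depth $O(d\log^2d\,\log(m/\delta))$ that locates any given point among $m$ hyperplanes with probability $1-\delta$. Used in our argument, it would give the exponent $K/(d\log^2d)$. We remove the factor $\log^2 d$ when the error is averaged over a given data set, which is what regression needs.

Our construction combines several known ideas. Inferring signs from a random batch follows Kane et al. (2017). Charging a weighted search to the number of possible outcomes follows Fredman (1976). Maximum-volume bases are the barycentric spanners of Awerbuch and Kleinberg (2008). We make them unique by the isolation argument of Mulmuley et al. (1987), after which they behave like optimal bases of a valuated matroid (Dress and Wenzel, 1992).

## 3 Preliminary

### 3.1 Setting

We observe $n\ge2$ independent copies $(x_i,y_i)$ of $(x,y)\in[0,1]^d\times\mathbb R$ and estimate $f(x)=\mathbb E[y\mid x]$. The law of $x$ is arbitrary. We write $\|\cdot\|$ for its $L^2$ norm, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. The symbol $\log$ denotes the binary logarithm, and $D=d+1$.

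### 3.2 Trees

A *projection* is an affine function on $\mathbb R^d$. Projections form a vector space of dimension $D$. Each internal node of an oblique tree tests whether some projection is positive. Our estimators output the average response in each leaf, or $0$ in an empty leaf. A *least-squares tree* minimizes the training error among such trees of depth at most $K$.

Our lower bounds allow an affine function in each leaf. They therefore cover `FC-ODT`, whose concatenated features are affine in $x$ within every node.

## 4 The Proposed Approach

`FE-ODT` selects a family $U$ of $m$ projections, none vanishing at a training point, and then grows a tree that determines their signs. In Sections 4.1 and 4.2, we fix $U$ and assume $m\ge\max\{D,8\}$.

### 4.1 Feature Exchange

Draw the following independently:

- a uniformly random ordering $u_1,\dots,u_m$ of $U$;
- integers $p_i$ uniform on $2im^8+\{1,\dots,m^8\}$, for $i\le m$;
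- an integer $\lambda$ uniform on $m^{10}+\{1,\dots,m^{10}\}$.

Put $\theta=2^{-\lambda}$ and $E_t=\operatorname{span}(u_1,\dots,u_t)$. We identify a basis of $E_t$ chosen from $u_1,\dots,u_t$ with its index set $B$. For $u=\sum_{j\in B}c_j(u)u_j$, define the *terms* and the *support*
$$
\tau_j(u;x)=|c_j(u)u_j(x)|,\qquad S(u)=\{j:c_j(u)\ne0\}.
$$

**Definition 1 (Regular points).** A training point $x$ is *regular at time $t$* if some basis $B$ of $E_t$ satisfies:

- **(R1)** $\sum_{j\in B}2^{p_j}\tau_j(u_i;x)\le2^{-m^3}2^{p_i}|u_i(x)|$ for all $i\le t$ with $i\notin B$;
- **(R2)** $\tau_j(u;x)/\tau_r(u;x)\notin(\theta,m^2\theta]$ for all $u\in U\cap E_t$ and $j,r\in S(u)$.

It is *$t$-regular* if it is regular at times $1,\dots,t$.

Let $v_i=2^{-p_i}u_i/u_i(x)$. The *volume* of $B$ is $|\det(v_j:j\in B)|$ in fixed coordinates on $E_t$. Condition (R1) says that every other $v_i$ with $i\le t$ has coordinates of $\ell_1$ norm at most $2^{-m^3}$ in this basis. By Hadamard's inequality,
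$$
\operatorname{vol}(B')\le2^{-m^3}\operatorname{vol}(B)\quad\text{for every basis }B'\ne B.\tag{2}
$$
Thus $B$ is unique. We denote it by $B_t(x)$, with $B_0(x)=\emptyset$.

**Lemma 1 (Feature exchange).** *Let $x$ be $t$-regular and let $B=B_{t-1}(x)$.*

*(a) If $u_t\notin E_{t-1}$, then $B_t(x)=B\cup\{t\}$.*

*(b) Otherwise, put $\pi_j=2^{p_j}\tau_j(u_t;x)$ for $j\in B$, and $\pi_t=2^{p_t}|u_t(x)|$. One $\pi_k$ exceeds the sum of the others, and $B_t(x)=(B\cup\{t\})\setminus\{k\}$.*

*(c) If $u_t=\sum_{j<t}a_ju_j$ with $\sum_ja_j^2u_j(x)^2\le16m^2u_t(x)^2$, then $B_t(x)=B$.*

### 4.2 Finding Oblique Splits

A node stores a time $t$, a set $Z$ of *active* training points that reach it, and a set $I\subseteq U$ of *pending* projections. Points are counted with multiplicity. At the root, $t=0$, all points are active, and $I=U$.

A projection $u$ is *settled* if it has constant sign on $Z$ and, for each $x\in Z$, has a representation $u=\sum_{j\le t}a_ju_j$ with $\sum_ja_j^2u_j(x)^2\le16m^2u(x)^2$. We maintain two invariants.

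- All active points are $t$-regular and have the same basis $B_t$.
- Every projection outside $I$ has constant sign on $Z$, and is either settled or among $u_1,\dots,u_t$.

In particular, all terms are affine functions on $Z$.

We use the alphabetic coding theorem of Gilbert and Moore (1959): ordered outcomes with probabilities $q_k>0$ admit a binary search that reaches outcome $k$ in at most $\log(1/q_k)+2$ comparisons. Suppose that each statement "outcome $\le k$" agrees on $Z$ with an affine inequality. Then a *search* determines the outcome with at most
$$
\log(|Z|/|Z'|)+2\tag{3}
$$
splits, where $Z'$ is the resulting active set. The tree is built from three operations.

**Advance.** Let $u_{t'}$ be the first pending projection in the ordering. Deactivate the points that are not $t'$-regular. By Lemma 1(c), the skipped projections leave the basis unchanged. Split on the sign of $u_{t'}$. In case (b) of Lemma 1, search for the removed index, which is at most $k$ exactly when $\sum_{j\le k}\pi_j>\sum_{j>k}\pi_j$. Set $t=t'$ and remove $u_{t'}$ from $I$.

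**Measure.** Given two functions that are affine and positive on $Z$, search for the position of their ratio among the thresholds
$$
\Theta=\{2^{e/m^3}:e\in\mathbb Z,\ |e|\le4m^{13}\}.
$$
The measurement *succeeds* if the ratio lies in $(\min\Theta,\max\Theta]$, an interval that contains $(\theta^2,\theta^{-2})$. After a success, the ratio varies over $Z'$ by a factor of at most $2^{1/m^3}$.

**Test a conjunction.** An *atom at $r$* is a statement $\tau_j(u;x)\le\theta\tau_r(u;x)$, where $u\in U\cap E_t$ and $j,r\in S(u)$. There are at most $m^2$ atoms at $r$. By (R2), all atoms in a set $\mathcal S$ at $r$ hold for an active point exactly when
$$
\sum_{(u,j)\in\mathcal S}\left|\frac{c_j(u)}{c_r(u)}\right||u_j(x)|\le m^2\theta\,|u_r(x)|.
$$
Hence their conjunction is a single oblique split.

### 4.3 Tree Construction

A statement is *likely* if it holds for more than $7/8$ of the current active points. It is *balanced* if this fraction lies in $[1/8,7/8]$. Lists and tie-breaking use a fixed labelling of $U$ and the basis indices, never the unrevealed part of the ordering.

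**Algorithm 1 (Locating the training points).** Run $\lceil4\log m\rceil$ rounds along each branch, stopping as soon as $Z$ or $I$ is empty. A round has five steps.

1. Advance $8D$ times. Fix $B=B_t$, to which all terms and atoms in steps 2–4 refer, except within Advance. Put each $j\in B$ in its own *class*.
2. Repeat the first applicable action until neither applies.
   - (a) If an atom is balanced, split on it. Do the same if an initial segment of the list of likely atoms at some $r$ has a balanced conjunction.
   - (b) If some $u$ has $j,r\in S(u)$ in different classes, and neither $\tau_j\le\theta\tau_r$ nor $\tau_r\le\theta\tau_j$ is likely, measure $\tau_j(u;\cdot)/\tau_r(u;\cdot)$. On success, merge the two classes.
3. At the node where step 2 ends, let $\Sigma_r$ be the conjunction of all likely atoms at $r$. For each $u\in U$ in the span of $B$, choose $r(u)\in S(u)$ such that no atom $\tau_{r(u)}(u;\cdot)\le\theta\tau_j(u;\cdot)$ is likely. Then test every $\Sigma_r$. Call $u$ *covered* if $\Sigma_{r(u)}$ holds.
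4. Advance $8D$ times. After advancing to a covered $u$, measure $|u|/\tau_{r(u)}(u;\cdot)$.
5. Remove all settled projections from $I$.

**Lemma 2 (Point location).** *There is an absolute constant $A\ge8$ with the following property. Call a training point* located *if Algorithm 1 leaves it active in a leaf with $I=\emptyset$ and depth at most $Ad\log m$. For every training set and every $U$ as above, the expected fraction of points that are not located is at most $m^{-2}$. Located points in the same leaf agree on the signs of all projections in $U$.*

**Remark.** One search can be expensive, but the logarithms in (3) telescope along a path. Their sum is $O(d\log m)$ for most points, because all answers are determined by one of $m^{O(d)}$ types. The remaining cost is $O(d)$ per round, and each round halves the expected number of pending projections.

**Algorithm 2 (`FE-ODT`).** Given the depth $K$, put
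$$
m=\max\{K,\lfloor2^{K/(Ad)}\rfloor\}.\tag{4}
$$

1. Start with the constant fit $g_0$. For $k=1,\dots,m$, find a best oblique CART split of the residual $y-g_{k-1}$ on the whole sample. Add to $U$ a projection that defines this split and vanishes at no training point. Let $g_k$ be the least-squares fit of $y$ on a constant and the signs selected so far.
2. If $m=K$, test one projection of $U$ at each level. Otherwise, run Algorithm 1 and cut the tree at depth $K$.
3. Output the leaf averages.

If $m>K$, then $K\ge Ad\log m\ge8d$, so Lemma 2 applies. If $m=K$, we call all points located.

## 5 Theoretical Analysis

We use the function class and the tail assumption of Cattaneo et al. (2024) and Lyu et al. (2025).

**Definition 2 (Ridge expansions).** Let $\mathcal G$ consist of the finite sums $g(x)=\sum_k\phi_k(a_k^\top x)$ in which each $\phi_k$ has finite total variation on $\{a_k^\top x:x\in[0,1]^d\}$. The *variation* of such a sum is the sum of these total variations. For $g$ in the $L^2$ closure $\mathcal F$ of $\mathcal G$, let $\|g\|_{\mathcal L_1}$ be the limit, as $\varepsilon\downarrow0$, of the infimum of the variations of sums within distance $\varepsilon$ of $g$.

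**Assumption 1 (Exponential tails).** There are $c_1,c_2,M>0$ such that $\mathbb P(|y|>M+s\mid x)\le c_1e^{-c_2s^2}$ for all $s\ge0$ and all $x$.

**Theorem 1 (Consistency rate).** *Under Assumption 1, for all $K,d\ge1$, $n\ge2$ and $g\in\mathcal F$, the output $h$ of `FE-ODT` satisfies*
$$
\mathbb E\|h-f\|^2\le2\|g-f\|^2+C_g\min\left\{\frac1K,\ 2^{1-K/(Ad)}\right\}+C\,\frac{2^Kd\log^2n}{n},
$$
*where $C_g=2\|g\|_{\mathcal L_1}^2+6\sqrt{\mathbb Ey^4}$ and $C=C(c_1,c_2,M)$. A least-squares tree of depth $K$ satisfies the same bound with $C_g=7\|g\|_{\mathcal L_1}^2$.*

**Remark.** Fix $d$ and let $\|f\|_{\mathcal L_1}<\infty$. Taking $K=\lceil\frac12\log n\rceil$ gives risk $O(n^{-1/(2Ad)})$, whereas (1) gives at best $O(1/\log^2n)$. The minimum in Theorem 1 is also $O(d\log(2d)/K^2)$: use its first entry for $K\le4Ad\log(Ad)$ and its second entry otherwise. Thus least-squares trees satisfy (1) with $C_1=O(d\log 2d)$.

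**Theorem 2 (Lower bounds).** *Let $h$ range over oblique trees with affine leaves.*

*(a) If $d\ge2K+2$, there are a law of $x$ and a function $f\in\mathcal G$, with $0\le f\le1$ and $\|f\|_{\mathcal L_1}\le1$, such that every $h$ of depth at most $K$ satisfies*
$$\|h-f\|^2\ge\frac1{3000K}.$$

*(b) Let $x$ be uniform and let $f(x)=|x|^2/d$, so that $\|f\|_{\mathcal L_1}\le1$. Every $h$ with at most $N$ leaves satisfies*
$$\|h-f\|^2\ge\frac{N^{-4/d}}{150000\,d^2}.$$

**Remark (Optimality).** Let $\rho(K,d)$ be the worst case, over all laws of $x$ and all $f$ with $\|f\|_{\mathcal L_1}\le1$, of the best squared error at depth $K$. Theorem 1 with $n\to\infty$ and Theorem 2 give, for an absolute $c'>0$,
$$
c'K^{-2}2^{-4K/d}\le\rho(K,d)\le10K^{-1/2}2^{-K/(2Ad)}.
$$
Hence $\log(1/\rho)$ has order $\log K+K/d$, up to an additive constant and uniformly in $K$ and $d$. For $d\ge2K+2$, $\rho$ has order exactly $1/K$. These statements hold for both constant and affine leaves. Part (b) also shows that the order $1/d$ of the exponent of $n$ is optimal for trees with at most $n$ leaves.

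**Remark (The bound (1)).** Take $y=f(x)$ in part (a), put $g=f$, and let $n\to\infty$. Then (1) forces $C_1$ to be at least a constant multiple of $K$, although $|y|\le1$. So (1) cannot hold with $C_1$ independent of $d$. Its proof in Lyu et al. (2025) uses a decay of the node-wise squared variation like $1/(k-1)$ at level $k$, which is not established there.

## 6 Proofs

### 6.1 Proof of Lemma 1

(a) Every basis of $E_t$ contains $t$, and its volume is a fixed multiple of the volume of the remaining basis of $E_{t-1}$. Now apply (2).

(b) Let $B'$ have maximum volume among the bases contained in $B\cup\{t\}$. By Cramer's rule, each $v_j$ with $j\in B\cup\{t\}$ has coordinates in $[-1,1]$ with respect to $B'$. By (R1) at time $t-1$, so does every $v_i$ with $i\le t$. Hadamard's inequality gives $\operatorname{vol}(B_t)\le D^D\operatorname{vol}(B')$. Since $D^D<2^{m^3}$, (2) forces $B'=B_t$.

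Let $k$ be the removed index. The linear relation on $B\cup\{t\}$ has the form $\sum_j\pm\pi_jv_j=0$. Hence (R1) at time $t$, for $i=k$, reads $\sum_{j\ne k}\pi_j\le2^{-m^3}\pi_k$.

(c) Since $p_t-p_j\ge m^8$ for $j<t$, we have $v_t=\sum_{j<t}\alpha_jv_j$ with $\sum_j|\alpha_j|\le4m^{3/2}2^{-m^8}<1$. By multilinearity, any basis containing $t$ gains volume when $t$ is replaced by a suitable $j<t$. Thus $t\notin B_t$, and $B_t=B$. ∎

### 6.2 Proof of Lemma 2

The last assertion follows from the invariants. We prove the first in five steps.

**Step 1: Most points are regular.** Fix $x$, the ordering and $t$. Suppose the two largest log-volumes differ by less than $2m^3$. Choose an index $i$ that lies in exactly one of the two bases. Then the best log-volume with $i$ and the best without $i$ differ by less than $2m^3$.

For a fixed $i$, given the other $p_j$, this event confines $p_i$ to at most $4m^3$ values. A union bound over $t$ and $i$ gives probability at most $4m^{-3}$. Outside this event, Cramer's rule bounds each coordinate of each nonbasis $v_i$ by $2^{-2m^3}$, so (R1) holds at all times.

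The maximum-volume bases do not depend on $\lambda$. Each of the at most $m^4$ ratios in (R2) excludes at most $2\log m+1\le m$ values of $\lambda$. Therefore
$$
\mathbb P(x\text{ is not }m\text{-regular})\le4m^{-3}+m^{-5}\le5m^{-3}.\tag{5}
$$

**Step 2: There are few types.** Fix all random choices. We use the standard bound of $(2N+1)^d$ on the number of sign vectors of $N$ affine functions on $\mathbb R^d$.

We first show that the sequence $(B_t(x))_{t\le m}$ takes $m^{O(d)}$ values over $m$-regular points. Attach three items to such a point $x$:

- a maximum-volume basis $B^*$ for the unweighted vectors $u_i/u_i(x)$, $i\le m$;
- for each $i$, the first index $j(i)\in B^*$ of a largest term of $u_i$ in the basis $B^*$;
- for each $r\in B^*$, the sum $\sum_{i:j(i)=r}n_i$, where $n_i=|\{t:i\in B_t(x)\}|$.

The first item has at most $m^D$ values. Given it, the second is determined by the signs of at most $2mD^2$ affine functions. The third has at most $(mD+1)^D$ values. It suffices to show that these items determine the sequence.

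By Cramer's rule, no term of $u_i$ in $B^*$ exceeds $|u_i(x)|$. Also, $|u_i(x)|$ is at most $D$ times the largest term. Hence
$$
\log|u_i(x)|=\log|c_{j(i)}(u_i)|+\log|u_{j(i)}(x)|+e_i,\qquad0\le e_i\le\log D.
$$
Let $x'$ have the same items as $x$, and mark its quantities with primes. Write $\Phi_t(B;x)$ for the log-volume, and put
$$
\Gamma=\sum_t\big[\Phi_t(B_t;x)-\Phi_t(B_t';x)+\Phi_t(B_t';x')-\Phi_t(B_t;x')\big].
$$
The determinants and the $p_i$ cancel, leaving
$$
\Gamma=\sum_i(n_i'-n_i)\log\left|\frac{u_i(x)}{u_i(x')}\right|=\sum_i(n_i'-n_i)(e_i-e_i')\le2mD\log D<2m^3.
$$
The second equality uses the third item. By (2), every bracket in $\Gamma$ is nonnegative, and it is at least $2m^3$ if $B_t\ne B_t'$. So the two sequences coincide.

The *type* of $x$ consists of this sequence and the signs at $x$ of all functions
$$
u,\qquad c_j(u)u_j\pm\vartheta c_r(u)u_r,\qquad u\pm\vartheta c_r(u)u_r.
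$$
Here $t\le m$, $u\in U\cap E_t$, $j,r\in B_t(x)$, $\vartheta\in\Theta$, and the coefficients refer to $B_t(x)$. Given the sequence, these are $m^{O(1)}$ fixed affine functions. So the number of types is at most $N_0=m^{O(d)}$.

Since $\theta\in\Theta$, the type determines every atom, measurement, sign and exchange. Thus $m$-regular points of the same type stay active and are never separated.

**Step 3: Properties of a round.** Step 2 of the algorithm terminates, because each action shrinks $Z$ or merges two classes. Consider the node where it ends.

As likely atoms at $r$ are added to a conjunction one by one, its frequency starts at $1$, drops by less than $1/8$ each time, and avoids $[1/8,7/8]$. Hence *every $\Sigma_r$ is likely*.

For a fixed $u$, write $j\prec r$ if $\tau_j\le\theta\tau_r$ is likely. If $j\prec k\prec r$, then $\tau_j\le\theta\tau_r$ has frequency above $3/4$. It is not balanced, so it is likely. Thus $\prec$ is a strict partial order on $S(u)$, and $r(u)$ exists as a maximal element.

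Let $u$ be covered, let $r=r(u)$, and let $Q(u)$ be the class of $r$. Since action (b) does not apply, every $j\in S(u)\setminus Q(u)$ satisfies $j\prec r$. Therefore
$$
\tau_j(u;x)\le\theta\tau_r(u;x)\qquad\text{for all }j\notin Q(u)\text{ and all active }x.\tag{6}
$$
For $j\in Q(u)$, maximality gives a point, active at the end of step 2, with $\tau_j<\tau_r/\theta$. The successful measurements within the class fix this ratio up to a factor of $2$. So $|u|\le2D\tau_r/\theta<\tau_r/\theta^2$ on the active set.

Call a covered $u$ *visible at $x$* if $|u(x)|\ge\sqrt\theta\,\tau_r(u;x)$. We conclude that, on the branch of $x$, every measurement of a visible projection in step 4 succeeds.

**Step 4: A round halves the expected number of pending projections.** Say that a vector is *spanned* by a family if it is a combination of at most $D$ members with coefficients in $[-1,1]$. In dimension $D$, a maximum-volume basis of a family spans all its members. So among any $8D+1$ vectors, at most $D$ are not spanned by the others. By symmetry:

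$(*)$ *A uniformly random batch of $8D$ members leaves, in expectation, at most $1/8$ of a family unspanned.*

Follow a uniformly random training point $x$. A node at time $t$ depends on the ordering only through $u_1,\dots,u_t$. Given $x$ and everything revealed so far, the next $8D$ pending projections therefore form a uniform batch from $I$. If fewer remain, the round exhausts $I$. Also, given all random choices of the algorithm and a node at which $x$ is active, $x$ is uniform on its active set.

For $u$ visible at $x$, put $\bar u=\sum_{j\in Q(u)}c_j(u)u_j$. Put $\bar u=0$ otherwise. Consider three kinds of pending projections:

1. those for which $u/u(x)$ is not spanned by the vectors $u_i/u_i(x)$ of the first batch;
2. those in the span of $B$ that are not covered;
3. those for which $\bar u/u(x)$ is not spanned by the vectors $\bar u_i/u_i(x)$ of the second batch.

Each kind makes up at most $1/8$ of the initial pending set in expectation. For the first and third this is $(*)$, since the vectors are determined before the respective batch is revealed. For the second it holds because every $\Sigma_r$ is likely.

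Suppose that $x$ stays active. We show that any $u$ that is still pending and is of none of these kinds is settled in step 5. By (R1), every term of a first-batch projection $u_i$ is at most $2^{3m^9}|u_i(x)|$. Since $u$ is not of the first kind, it lies in the span of $B$, and
$$
\tau_j(u;x)\le D2^{3m^9}|u(x)|\le\theta^{-1/2}|u(x)|\qquad(j\in B).
$$
So $u$ is covered and visible. Since it is not of the third kind,
$$
\frac{\bar u}{u(x)}=\sum_{i\in J}a_i\frac{\bar u_i}{u_i(x)},\qquad|J|\le D,\quad|a_i|\le1,
$$
with $J$ in the second batch. Different classes span independent subspaces. We may therefore keep only those $i$ for which $u_i$ is visible and has class $Q=Q(u)$.

Let $x'$ be any point active together with $x$ at step 5, and put $s=u_{r(u)}(x')/u_{r(u)}(x)>0$. Every index in $Q\cup J$ is joined to $r(u)$ by at most $D$ successful measurements, and the corresponding projections have constant signs. Hence
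$$
\left|\frac{u_j(x')}{s\,u_j(x)}-1\right|\le m^{-2}\qquad(j\in Q\cup J).\tag{7}
$$
Restoring the terms outside $Q$ gives an identity
$$
\frac{u}{u(x)}=\sum_{i\in J}a_i\frac{u_i}{u_i(x)}+\sum_{j\in B\setminus Q}b_ju_j.\tag{8}
$$
Apply (6), (7) and visibility to $u$ and to each $u_i$. They show that both $\sum_j|b_ju_j(x)|$ and $s^{-1}\sum_j|b_ju_j(x')|$ are at most $2D(D+1)\sqrt\theta\le1/8$. Evaluating (8) at $x'$, dividing by $s$, and subtracting its value at $x$ yields
$$
\left|\frac{u(x')}{s\,u(x)}-1\right|\le Dm^{-2}+\frac14\le\frac12.
$$
So $u$ has constant sign. Moreover, multiplying (8) by $u(x)$ represents $u$ by summands whose absolute values at $x'$ total at most $2Ds|u(x)|\le4m|u(x')|$. Thus $u$ is settled.

Let $X_k$ be the number of pending projections after $k$ rounds if $x$ is still active, and $0$ otherwise. We have shown that $\mathbb EX_{k+1}\le\frac38\mathbb EX_k$. Since $X_0=m$,
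$$
\mathbb P(x\text{ ends active with }I\ne\emptyset)\le m2^{-\lceil4\log m\rceil}\le m^{-3}.\tag{9}
$$

**Step 5: Most paths are short.** A balanced split retains at most $7/8$ of $Z$, so its cost is at most $6\log(|Z|/|Z'|)$. In action (b), both atoms have frequency below $1/8$. A failed measurement therefore retains less than $1/4$ of $Z$, and costs at most $2\log(|Z|/|Z'|)$ by (3).

Beyond the logarithms in (3), a round spends at most $48D$ splits on advances, $16D$ on measurements in step 4, $2D$ on merges and $D$ on the $\Sigma_r$. A path that ends with active set $Z_{\rm end}\ne\emptyset$ thus has length at most
$$
6\log(n/|Z_{\rm end}|)+67D\lceil4\log m\rceil.
$$
Types with fewer than $n/(m^3N_0)$ points contain at most $n/m^3$ points in total. By Step 2, every other $m$-regular point has $|Z_{\rm end}|\ge n/(m^3N_0)$. Its path has length at most $Ad\log m$ for an absolute constant $A$. Together with (5) and (9), the expected fraction of points not located is at most $7m^{-3}\le m^{-2}$. ∎

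### 6.3 Proof of Theorem 1

By passing to the limit in Definition 2, we may assume that $g\in\mathcal G$ has variation $V>0$, and prove the bound with $V$ in place of $\|g\|_{\mathcal L_1}$. Put $\sigma_u=\frac12\operatorname{sgn}u$. Sorting the training points along each ridge direction and telescoping gives, on these points,
$$
g=c+\sum_l\beta_l\sigma_{w_l},\qquad\beta_l\ge0,\quad\sum_l\beta_l\le V,\tag{10}
$$
for projections $w_l$ that vanish at none of them. Write $\Delta_n(h)=\|y-h\|_n^2-\|y-f\|_n^2$. We first show that
$$
\mathbb E\Delta_n(h)\le\tfrac54\|g-f\|^2+\tfrac34C_g/m.\tag{11}
$$

**Training error of `FE-ODT`.** We start with the orthogonal greedy argument of Barron et al. (2008). Let $r_k=y-g_k$, let $e_k=\|r_k\|_n^2-\|y-g\|_n^2$, and let $\kappa$ be the maximum of $|\langle r_k,\sigma_u\rangle_n|$ over projections vanishing at no training point. By orthogonality and (10),
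$$
\|r_k\|_n^2=\langle r_k,y-g\rangle_n+\langle r_k,g\rangle_n\le\tfrac12\|r_k\|_n^2+\tfrac12\|y-g\|_n^2+V\kappa.
$$
So $e_k\le2V\kappa$. The best split lowers the squared error by at least $4\kappa^2$. Hence $e_{k+1}\le e_k-(e_k)_+^2/V^2$, which gives $e_m\le V^2/m$.

Consider a leaf with $n_1$ located points, of mean response $\bar y$, and $n_0$ other points. Set $\bar y=0$ if $n_1=0$. The function $g_m$ is constant on the located points, so $\bar y$ fits them at least as well as $g_m$. Predict $\bar y$ in this leaf if $n_1\ge n_0$, and $0$ otherwise. The resulting sum of squares exceeds that of the located points about $\bar y$ by at most
$$
2\sum_{\text{other points}}y_i^2+2\sqrt{n_0n_1}\,\bar y^2.
$$
The leaf average does at least as well. Let $\delta$ be the overall fraction of points not located. Sum over the leaves, using $n_1\bar y^4\le\sum_{\text{located}}y_i^4$ and Cauchy–Schwarz, to get
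$$
\|y-h\|_n^2\le\|y-g\|_n^2+V^2/m+4\sqrt\delta\,\|y^2\|_n.
$$
By Lemma 2, the last term has expectation at most $4\sqrt{\mathbb Ey^4}/m$. This proves (11).

**Training error of a least-squares tree.** Condition on the inputs, and let $V'=\sum_l\beta_l$. Following Maurey's argument (see Barron, 1993), draw $u_1,\dots,u_m$ independently from the $w_l$ with probabilities $\beta_l/V'$; the case $V'=0$ is trivial. Then $\tilde g=c+(V'/m)\sum_i\sigma_{u_i}$ satisfies $\mathbb E\|g-\tilde g\|_n^2\le V^2/(4m)$.

Apply step 2 of Algorithm 2 to these projections. Give each leaf the value of $\tilde g$ on its located points, or $c$ if it has none. This value differs from $g$ by at most $V$ at every training point. Points that are not located thus contribute at most $V^2/m^2$ in expectation, and they occur only if $m\ge8$.

Hence some tree $h_0$ of depth at most $K$, depending only on the inputs, has $\|g-h_0\|_n^2\le V^2/m$. Therefore
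$$
\mathbb E[\Delta_n(h)\mid x_1,\dots,x_n]\le\|h_0-f\|_n^2\le\tfrac54\|g-f\|_n^2+5V^2/m,
$$
which proves (11).

**From training error to risk.** We use Theorem 11.4 of Györfi et al. (2002) with $\epsilon=1/4$. It states that, if $y$ and all functions in a class $\mathcal H$ are bounded by $1$, then for all $\alpha,\beta>0$,
$$
\mathbb P\Big(\exists h\in\mathcal H:\ \tfrac34\|h-f\|^2-\Delta_n(h)\ge\tfrac{\alpha+\beta}4\Big)\le14\,\mathcal N(\beta/80)\,e^{-\alpha n/6000}.
$$
Here $\mathcal N$ is the largest empirical $L^1$ covering number of $\mathcal H$ on $n$ points.

Each split divides $n$ points in at most $(n+1)^D$ ways. Discretizing the leaf values gives $\log\mathcal N(1/(80n))=O(2^Kd\log n)$ for trees of depth at most $K$. Take $\beta=1/n$, integrate over $\alpha$ and rescale. If $|y|\le L$, we obtain
$$
\mathbb E\|h-f\|^2\le\tfrac43\mathbb E\Delta_n(h)+O(L^22^Kd\log n/n).\tag{12}
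$$

In general, clip $y$ to $[-L,L]$, where $L=M+\sqrt{4\ln n/c_2}$. Let $f^L$ and $h^L$ be the regression function and the estimator for the clipped responses. Below, implied constants depend only on $c_1,c_2,M$. Assumption 1 gives $\sup|f|=O(1)$, $\mathbb Ey^4=O(1)$ and $\sup|f-f^L|=O(n^{-2})$.

We have $h=h^L$ outside an event of probability at most $c_1n^{-3}$. Since $|h|\le\max_i|y_i|$, Cauchy–Schwarz shows that this event contributes $O(1/n)$ to the risk. Consequently,
$$
\mathbb E\|h-f\|^2\le\mathbb E\|h^L-f^L\|^2+O(1/n),\qquad\|g-f^L\|^2\le\tfrac65\|g-f\|^2+O(n^{-4}).
$$
Apply (11) and (12) to the clipped responses. The theorem follows from $\frac43\cdot\frac54\cdot\frac65=2$, from $L^2=O(\log n)$, and from (4). ∎

### 6.4 Proof of Theorem 2

**(a)** Let $k=2K+2$ and $\xi\sim N(0,I_k)$. Put
$$
F(\xi)=\frac1{18k}\sum_{j=1}^k\min\{\xi_j^2,9\}.
$$
This function has variation at most $1$ and values in $[0,1/2]$. Let $h$ be a tree of depth at most $K$ in the variable $\xi$, with affine leaves. Clip its output to $[0,1/2]$, which cannot increase the error.

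For a leaf, let $\Pi$ be the orthogonal projector onto the span of its slope and the normals on its path. Its rank is at most $K+1$. Both membership in the leaf and the output there are determined by $\Pi\xi$. Given $\Pi\xi$, the variable $|\xi|^2$ is a constant plus a chi-squared variable with variance at least $2(k-K-1)=k$. Summing over the leaves gives
$$
\mathbb E(|\xi|^2-c-18kh)^2\ge k\qquad\text{for every constant }c.
$$
Next, $W=|\xi|^2-18kF=\sum_j(\xi_j^2-9)_+$ satisfies
$$
\operatorname{Var}W\le k\int_0^\infty2s\,e^{-(9+s)/2}\,ds=8e^{-9/2}k<k/9.
$$
With $c=\mathbb EW$, the triangle inequality gives $18k\|F-h\|\ge\frac23\sqrt k$. Hence $\|F-h\|^2\ge1/(729k)\ge1/(2916K)$.

Finally, condition on $\|\xi\|_\infty\le R$. Since $|F-h|\le1$, the squared error falls by at most $\mathbb P(\|\xi\|_\infty>R)$. For a large $R$ independent of $h$, it remains at least $1/(3000K)$. Set $x_j=\frac12+\xi_j/(2R)$ for $j\le k$, set the other coordinates to zero, and let $f(x)=F(\xi)$.

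**(b)** Let $X$ be uniform on a leaf of volume $v>0$, and let $\ell$ be any affine function. Let $x_0$ minimize $|x|^2-\ell(x)$ on the closed leaf, and let $q(x)$ be the excess over this minimum. The leaf is convex, so $q(x)\ge|x-x_0|^2$ on it.

Put $G(s)=\mathbb P(q(X)\le s)$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$$
G(s_0)\le\tfrac12\qquad\text{for }s_0=\frac d{2\pi e}(v/2)^{2/d}.
$$
Shrinking a sublevel set towards $x_0$ gives $G(\alpha s)\ge\alpha^dG(s)$ for $0<\alpha\le1$, by convexity. Thus $G(s)-G(s-\varepsilon)\le d\varepsilon/s$ for $s>\varepsilon$.

Take $\varepsilon=s_0/(2d)$. Whether $s\le s_0$ or $s>s_0$, the interval $(s-\varepsilon,s]$ contains $q(X)$ with probability at most $1/2$. Therefore
$$
\mathbb E(|X|^2-\ell(X))^2\ge\frac{\varepsilon^2}8=\frac{(v/2)^{4/d}}{32(2\pi e)^2}\ge\frac{v^{4/d}}{150000}.
$$
Apply this with $\ell$ equal to $d$ times the leaf function, and sum over the leaves. Jensen's inequality gives $\sum v^{1+4/d}\ge N^{-4/d}$, which completes the proof. ∎

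## 7 Conclusion

Maintaining a suitable basis of projections along each path gives oblique trees the depth rate $\min\{1/K,2^{-cK/d}\}$ for every input distribution. Both regimes are optimal up to constant factors and the value of $c$.

The results are theoretical, and they concern `FE-ODT` and least-squares trees rather than the ridge-regression splits of `FC-ODT`. Like oblique CART, `FE-ODT` needs exact best splits, which are NP-hard to find in general. It also uses exact arithmetic with extreme thresholds. Open problems include a practical splitting rule with the same rate, the best value of $c$, and the precise order of $\rho(K,d)$ for $d\ll K\ll d\log d$.
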